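\documentclass[11pt]{llncs}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[ruled]{algorithm2e}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\rt}{\operatorname{roots}}

\title{Peeling Hierarchical Community Structures:\\One Short Argument for All Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical community detection algorithm outputs a dendrogram, from which a partition still has to be chosen. Pons and Latapy proved that, for a large class of quality functions depending on a scale factor, the best partitions are nested and can all be computed efficiently. We derive both facts from one observation: a community that scores less than its children can be discarded, and once no such community remains, the maximal ones form a best partition. The order of the removals can be chosen independently of the scale. This proves the nesting, and it is also the algorithm. The running time is $\mathcal{O}(n\log n)$ on every dendrogram with $n$ leaves, where the original bounds were $\mathcal{O}(n\sqrt n)$ on average and $\mathcal{O}(n^2)$ in the worst case.
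\end{abstract}

\section{Introduction}

Social, biological and technological networks often contain \emph{communities}: groups of vertices that are more tightly linked to each other than to the rest of the graph. To detect them in a graph with vertex set $V$, $|V|=n\geq 2$, one usually looks for a partition $\Pa$ of $V$ with a high score $Q(\Pa)$, where $Q$ is a \emph{quality function} such as the modularity \cite{NG}.

Divisive and agglomerative methods produce a \emph{dendrogram}. This is a tree of subsets of $V$ whose root is $V$, whose leaves are the singletons, and in which every internal node is partitioned by its two or more children. Let $S$ be its set of nodes and $c\leq n-1$ the number of internal ones, so that $|S|<2n$. Let $\Pi$ be the set of partitions of $V$ into members of $S$. We write $\Pa\preceq\Pa'$, and say that $\Pa$ \emph{refines} $\Pa'$, if every set of $\Pa$ is contained in a set of $\Pa'$.

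Pons and Latapy \cite{PL} introduced quality functions $Q_\alpha$ that depend on a scale factor $\alpha\in[0,1]$. Their main result has two parts: the best partition in $\Pi$ gets coarser as $\alpha$ grows (their Theorem~2), and the optimum can be computed for all $\alpha$ at once (their Theorem~3). They obtain the first part by an exchange between the optima at two scales. For the second, they prove a recurrence on subtrees, run it on piecewise affine functions of $\alpha$, and bound the cost by the path length of the tree, whose average is taken from the analysis of random trees.

Similar results exist in other fields. For a penalty proportional to the number of sets, nesting is a classical property of \emph{weakest link} pruning \cite{CART}. In image segmentation, the \emph{scale-sets} theory of Guigues, Cocquerez and Le~Men \cite{GCL} treats affine energies with a subadditive term. It first computes a scale for every node from the bottom up, and then deletes the nodes that belong to no optimal cut (see also the account in \cite{PB}). Serra and Kiran \cite{SK} extend the nesting to non-additive energies, again from a recurrence on subtrees and a comparison of two optima.

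A second line of work concerns greedy algorithms that repeatedly merge the node of extreme ratio into its parent. This rule is due to Horn \cite{Horn} in scheduling, where Adolphson and Hu \cite{AH} obtained time $\mathcal{O}(n\log n)$. It also appears in isotonic regression on trees \cite{Thompson,PX} and in signal processing \cite{BJ}.

\subsection*{Contribution}

We prove the three theorems of \cite{PL}, under the same hypotheses and with the same numbering, from a single lemma about removing nodes (Section~\ref{one}). The lemma allows the removals to be made in any order. In Section~\ref{all} we choose one order that is valid at every scale, and both parts of the main result follow. No recurrence on optimal values, exchange between scales, arithmetic on piecewise affine functions or random tree is needed for them. The proof also handles ties, and it gives for every dendrogram the time bound that \cite{PL} gives for balanced ones. This bound is attained by a greedy procedure, which replaces the recursive one of \cite{PL}.

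The greedy rule is Horn's, transposed to dendrograms, and deleting useless nodes is an idea of \cite{GCL}. Neither they nor the data structures are new. Our contribution is the proof, in which the deletions themselves establish optimality and nesting; we have not seen it elsewhere. It uses no result from the works cited above. Section~\ref{example} runs it on a small graph.

\section{The best partition at one scale}\label{one}

\begin{definition}[\cite{PL}]
A quality function is \textbf{additive} if it has the form $Q(\Pa)=\sum_{\C\in\Pa}q(\C)$ for some function $q:S\to\mathbb{R}$.
\end{definition}

\paragraph{The modularity} is the standard example. It has $q(\C)=e(\C)-a(\C)^2$, where $e(\C)$ is the fraction of edges lying inside $\C$ and $a(\C)$ is the fraction of edge ends lying in $\C$.

\medskip

Call \emph{forest} any family $F\subseteq S$ that contains all the singletons. The \emph{children in $F$} of a non-singleton $\C\in F$ are the maximal members of $F$ strictly contained in $\C$, and $\C$ is their \emph{parent}. Since two members of $S$ are nested or disjoint, the children partition $\C$. Likewise, the maximal members of $F$ form a partition $\rt(F)\in\Pi$. When a non-singleton is removed from $F$, its children pass to its parent, or become roots if it has none.

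We say that a non-singleton $\C\in F$ is \emph{weak} if
$$
q(\C)<\sum_{\D\text{ child of }\C\text{ in }F}q(\D).
$$

\begin{lemma}\label{peel}
Let $Q$ be additive. Starting from $F=S$, remove weak sets one at a time, in any order, until the current forest $F$ has none. Then $\rt(F)$ maximizes $Q$ over $\Pi$, and every maximizer refines it.
\end{lemma}

\begin{proof}
Let $\Pa$ be a maximizer. It contains no removed set, since replacing that set by the children it had when it was removed would increase $Q$. Hence $\Pa\subseteq F$, and so $\Pa\preceq\rt(F)$.

Now start from $\rt(F)$ and, as long as some current set is not in $\Pa$, split it into its children in $F$. Because $\Pa\subseteq F$, each partition obtained is still refined by $\Pa$, so we end at $\Pa$. No split increases $Q$, as $F$ has no weak set. Thus $Q(\rt(F))\geq Q(\Pa)$.
\qed\end{proof}

We call this partition the \emph{coarsest maximizer} of $Q$. Removing the weak sets from the bottom up gives back, up to ties, the single-scale algorithm of \cite{PL}.

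\begin{theorem}
An additive quality function can be maximized over $\Pi$ with $\mathcal{O}(n)$ evaluations of $q$ and $\mathcal{O}(n)$ further operations.
\end{theorem}

\begin{proof}
Visit each node after its descendants, and remove it if it is weak. A node that is kept never becomes weak, since its children no longer change, so Lemma~\ref{peel} applies. To perform the tests, let each node report to its parent in $S$ its own value of $q$ if it is kept, and the sum of the reports it received otherwise.
\qed\end{proof}

\section{The best partitions at all scales}\label{all}

\subsection{Nesting}

\begin{definition}[\cite{PL}]\label{multi}
Quality functions $(Q_\alpha)_{0\leq\alpha\leq1}$ are \textbf{multi-scale} if they have maximizers $\Pa_\alpha\in\Pi$ such that $\Pa_0$ is the partition into singletons, $\Pa_1=\{V\}$, and $\Pa_{\alpha_1}\preceq\Pa_{\alpha_2}$ whenever $\alpha_1\leq\alpha_2$.
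\end{definition}

The wording of \cite{PL} refers to \emph{the} maximizer. When there are several, a choice has to be made: if all the $Q_\alpha$ vanish, for instance, every partition is a maximizer at every scale. We will show that the coarsest one works.

\begin{theorem}\label{nest}
Let $h,l:S\to\mathbb{R}$ be such that, for every internal node $\C$ of the dendrogram, with children $\C_1,\dots,\C_j$,
\begin{equation}\label{hyp}
h(\C)\geq\sum_i h(\C_i)\qquad\text{and}\qquad l(\C)\leq\sum_i l(\C_i).
\end{equation}
Put $q_\alpha=\alpha h+(1-\alpha)l$ and $Q_\alpha(\Pa)=\sum_{\C\in\Pa}q_\alpha(\C)$. Then the additive functions $Q_\alpha$ are multi-scale. For $\alpha>0$ one may take for $\Pa_\alpha$ the coarsest maximizer of $Q_\alpha$.
\end{theorem}

\begin{proof}
For a non-singleton $\C$ of a forest $F$, with sums taken over its children in $F$, let
$$
x(\C)=h(\C)-\sum_{\D}h(\D),\qquad y(\C)=\sum_{\D}l(\D)-l(\C),\qquad t(\C)=\frac{y(\C)}{x(\C)+y(\C)},
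$$
where $0/0=0$. Removing $\C$ adds its pair $(x,y)$ to that of its parent, if it has one, and changes no other pair. So $x,y\geq0$ in every forest by (\ref{hyp}), and the \emph{threshold} $t(\C)$ lies in $[0,1]$. As $q_\alpha(\C)-\sum_\D q_\alpha(\D)=\alpha(x(\C)+y(\C))-y(\C)$, we have for $\alpha\in[0,1]$:
$$
\C\text{ is weak for }q_\alpha\iff\alpha<t(\C).
$$

Starting from $S$, repeatedly remove a non-singleton whose current threshold is largest. This gives forests $S=F_0\supset F_1\supset\dots\supset F_c$ that do not depend on $\alpha$. Let $t_k$ be the largest threshold in $F_k$, with $t_c=0$, and let $k(\alpha)$ be the first $k$ such that $t_k\leq\alpha$. For $q_\alpha$, each of the first $k(\alpha)$ removals takes away a weak set, and $F_{k(\alpha)}$ has no weak set. By Lemma~\ref{peel},
\begin{equation}\label{key}
\rt(F_{k(\alpha)})\text{ is the coarsest maximizer of }Q_\alpha.
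\end{equation}
As $\alpha$ grows, $k(\alpha)$ can only decrease, so the forest gains sets and its roots get coarser. Since $k(1)=0$, the last partition is $\{V\}$. Finally, the partition into singletons refines all the others, and it maximizes $Q_0$ because splitting a node never decreases the sum of $l$.
\qed\end{proof}

\paragraph{The multi-scale modularity} of \cite{PL} is the case $h=e$, $l=-a^2$. Condition (\ref{hyp}) holds because a union keeps the internal edges of its parts, and $a$ is additive and non-negative.

\subsection{Computing every scale}

It remains to carry out the removals made in the proof above. We count arithmetic operations and comparisons at unit cost, and write $Q_{max}(\alpha)=\max_{\Pa\in\Pi}Q_\alpha(\Pa)$.

\begin{theorem}\label{algo}
Under the hypotheses of Theorem~\ref{nest}, the function $Q_{max}$ can be computed, as an ordered list of at most $n$ affine pieces, with $\mathcal{O}(n)$ evaluations of $q_\alpha$ and $\mathcal{O}(n\log n)$ further operations in the worst case. Within the same bounds one obtains labels $\delta:S\to[0,1]$ such that, for every $\alpha$, the coarsest maximizer of $Q_\alpha$ consists of the maximal sets $\C$ with $\delta(\C)\leq\alpha$. Both are computed by the function \texttt{Peel}.
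\end{theorem}

\begin{function}[ht]
\caption{Peel($S$)}
evaluate $h=q_1$ and $l=q_0$ on $S$, and compute $x,y,t$ for the forest $F=S$\;
$(H_0,L_0)\leftarrow(h(V),l(V))$, $t_c\leftarrow0$, and $\delta\leftarrow0$ on the singletons\;
\For{$k\leftarrow0$ \KwTo $c-1$}{
  $\C\leftarrow$ a non-singleton of $F$ with largest threshold\;
  $t_k\leftarrow t(\C)$ and $\delta(\C)\leftarrow t(\C)$\;
  \eIf{$\C$ has a parent $\B$ in $F$}
    {add $(x(\C),y(\C))$ to $(x(\B),y(\B))$ and update $t(\B)$\;
     $(H_{k+1},L_{k+1})\leftarrow(H_k,L_k)$\;}
    {$(H_{k+1},L_{k+1})\leftarrow(H_k-x(\C),\,L_k+y(\C))$\;}
  remove $\C$ from $F$\;
}
\Return{$(t_k,H_k,L_k)_{0\leq k\leq c}$ and $\delta$}
\end{function}

\begin{proof}
The roots change only when a root is removed, so $H_k$ and $L_k$ are the sums of $h$ and $l$ over $\rt(F_k)$. By (\ref{key}),
$$
Q_{max}(\alpha)=\alpha H_{k(\alpha)}+(1-\alpha)L_{k(\alpha)}.
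$$
All pairs of $F_k$ satisfy $y\leq t_k(x+y)$, and so does the sum of two of them; hence $t_{k+1}\leq t_k$. It follows that $k(\alpha)=0$ on $[t_0,1]$ and $k(\alpha)=k$ on $[t_k,t_{k-1})$ for $k\geq1$, which gives at most $c+1\leq n$ pieces. It also follows that $F_{k(\alpha)}=\{\C\in S:\delta(\C)\leq\alpha\}$, which is the claim on labels.

The initialization takes $2|S|$ evaluations and linear time. With the thresholds in a binary heap, each of the $c$ steps costs $\mathcal{O}(\log n)$, apart from finding the parent. For this we use union by size. Add a permanent dummy node above $V$, and put each node of $S$ in the group of its lowest surviving ancestor (itself if it survives). The parent of $\C$ in $F$ is the survivor in the group of its parent in $S$, the dummy meaning that there is none. Removing $\C$ merges the group of $\C$ with this group. Each group stores its members and its survivor, each node points to its group, and a merge moves the members of the smaller group. The group of a moved node at least doubles, so all merges together cost $\mathcal{O}(n\log n)$.
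\qed\end{proof}

This bound implies the balanced, average and worst-case bounds of \cite{PL}. The labels also give the lifetimes used there to rank the scales: $\C$ belongs to the coarsest maximizer exactly when $\delta(\C)\leq\alpha<\min_{\B\supsetneq\C}\delta(\B)$, the minimum being $+\infty$ for $\C=V$. One pass down the tree computes all these minima.

\section{A worked example}\label{example}

Take two triangles $123$ and $456$ joined by the edge $34$, the multi-scale modularity, and the dendrogram with internal nodes $12$, $123$, $45$, $456$ and $V$. After multiplication by $98$, their pairs $(x,y)$ are $(14,4)$, $(28,12)$, $(14,6)$, $(28,10)$ and $(14,49)$ respectively. The removals go as follows.

\begin{center}
\renewcommand{\arraystretch}{1.15}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{ccccc}
\hline
$k$ & $\rt(F_k)$ & $t_k$ & set removed & scales with $k(\alpha)=k$\\
\hline
0 & $123456$ & $7/9$ & $V$ & $[7/9,\,1]$\\
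1 & $123|456$ & $3/10$ & $45$ & $[3/10,\,7/9)$\\
2 & $123|456$ & $3/10$ & $123$ & none\\
3 & $12|3|456$ & $8/29$ & $456$ & $[8/29,\,3/10)$\\
4 & $12|3|4|5|6$ & $2/9$ & $12$ & $[2/9,\,8/29)$\\
5 & $1|2|3|4|5|6$ & $0$ & & $[0,\,2/9)$\\
\hline
\end{tabular}
\end{center}

The set $45$ is removed while it still has a parent, so it appears in none of these partitions. Its removal changes the pair of $456$ to $(42,16)$ and raises the threshold of $456$ from $5/19$ to $8/29$. Below that scale, the second triangle breaks directly into three vertices.

\section{Conclusion}

At a fixed scale, a best partition is what remains at the top of the dendrogram once the weak communities are discarded. For the quality functions of Pons and Latapy, a community of largest threshold is weak whenever any community is, so one sequence of removals serves all scales. The best partitions are nested because they are read along this sequence, and the sequence itself is computed in time $\mathcal{O}(n\log n)$ whatever the shape of the dendrogram.

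\end{document}
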